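# Recovering the Cyclic Output-to-Output Gain from Its Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian method of Arnström and Teixeira approximates the cyclic output-to-output gain by penalizing the attack energy with a weight $\epsilon>0$. We determine how small this weight must be in the worst case, for stable systems with $n$ states, $m$ inputs, and an integer system matrix of norm at most $H$. To approximate a finite gain with relative error $\eta$, it is necessary and sufficient that $\log(1/\epsilon)$ be of order $n(n+m)\log H+n\log(1/\eta)$. To decide from regularized gains whether the gain is finite, the necessary and sufficient order is $n^2(n+m)\log H$, even with exact values and adaptively chosen weights. The lower bounds hold for $n\ge15$, $m\ge2$, $H\ge12$ and $\eta\le1/2$, and are attained by positive systems. We also give a 100-node network with unit edge weights whose gain exceeds $10^{19}$, while its regularized gain at $\epsilon=10^{-8}$ is below 7.

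## 1. Introduction

The output-to-output gain measures how much damage an attacker can do to a control system without raising an alarm [2]. Arnström and Teixeira [1] recently adapted the Hamiltonian methods for the $H_\infty$-norm [3, 4] to its cyclic version (the COOG). Since the Hamiltonian matrix need not exist, they add $\epsilon$ times the attack energy to the residual energy. The resulting regularized gain (the RCOOG) tends to the COOG as $\epsilon\to0$, and their timing experiments use $\epsilon=10^{-5}$ and $\epsilon=10^{-8}$. The convergence is from below, so any error makes the system look safer than it is. No bound on this error is given in [1], and we know of none elsewhere.

The regularization goes back to Willems [5]. Fractional powers of a small parameter are familiar from cheap control [6] and from error bounds for linear matrix inequalities [7], but the constants in those results depend on the instance. For the $L_\infty$-norm, certified methods work with a determinant polynomial that has exact coefficients [8, 9], and we use a similar polynomial. The closest results in technique concern root separation. Mahler [10] bounded the distance between roots of an integer polynomial from below, and Mignotte [11] gave nearly extremal examples. Abrams, Landau, Pommersheim and Srivastava [12] realized those examples by $n\times n$ matrices with small entries, obtaining eigenvalue gaps $2^{-\Omega(n^2)}$. We borrow two ideas from these works: placing a simple zero very near a zero of high order, and generating large coefficients along a chain of small gains.

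This paper gives upper and lower bounds on the required $\log(1/\epsilon)$ that match up to absolute constants. There turn out to be two thresholds. For bounded integer data and $2\le m\le n$, a finite COOG is well approximated at $\epsilon=2^{-\Theta(n^2)}$, whereas an infinite COOG can remain invisible until $\epsilon=2^{-\Theta(n^3)}$.

For stable integer systems of norm at most $H$, our contributions are the following.

1. We give explicit regularizations that guarantee a prescribed accuracy for a finite COOG, and that expose an infinite one (Theorem 1). No rank or controllability assumption is needed.
2. We show that the accuracy guarantee has the optimal order for $n\ge3$, $H\ge12$ and $\eta\le1/2$ (Theorem 2).
3. For $n\ge15$, $m\ge2$ and $H\ge12$, we construct two positive systems, one with finite and one with infinite COOG, whose RCOOGs are equal for every $\epsilon$ above $H^{-\Theta(n^2(n+m))}$ (Theorem 3).
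4. We show that networks with $N$ nodes and unit weights can require $\epsilon=2^{-\Omega(N^2)}$ (Proposition 1).

Section 2 defines the gains and the class of systems. Section 3 states the bounds and proves the lower bounds, Section 4 treats networks, and Section 5 concludes. The upper bounds are proved in the Appendix.

## 2. Output-to-output gains

### 2.1. Preliminaries

Throughout, $\Sigma$ is a real system
$$\dot x=Ax+Bu,\qquad y_p=C_px+D_pu,\qquad y_r=C_rx+D_ru,$$
with $n\ge1$ states, $m\ge1$ inputs, and $A$ Hurwitz. The transfer functions to the performance output $y_p$ and the residual $y_r$ are $G_p$ and $G_r$. A star denotes the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. The system is *positive* if $B,C_p,D_p,C_r,D_r$ and the off-diagonal part of $A$ are entrywise nonnegative. Its inputs may still have either sign.

In [1], the RCOOG is the supremum of $\|y_p\|_{\mathscr L_2}^2$ subject to $\|y_r\|_{\mathscr L_2}^2+\epsilon\|u\|_{\mathscr L_2}^2\le1$ and $x(0)=x(\infty)=0$. The COOG is the case $\epsilon=0$. We work with the frequency characterization used there, written as a ratio of energies.

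**Definition 1 (COOG and RCOOG).** For $\epsilon\ge0$, let $\gamma_\epsilon$ be the least $\gamma\ge0$ such that
$$G_p(i\omega)^*G_p(i\omega)\preceq\gamma\big(G_r(i\omega)^*G_r(i\omega)+\epsilon I\big)\quad\text{for all }\omega\in\mathbb R,$$
with $\gamma_\epsilon=\infty$ if there is none. The COOG is $\gamma_0$, and the RCOOG is $\gamma_\epsilon$ for $\epsilon>0$.

From now on, signals stand for their complex amplitudes at $s=i\omega$. Then
$$\frac1{\gamma_\epsilon}=\inf\big\{\|y_r\|^2+\epsilon\|u\|^2:\ \omega\in\mathbb R,\ u\in\mathbb C^m,\ \|y_p\|=1\big\}.\tag{1}$$
Hence $\gamma_\epsilon$ increases to $\gamma_0$ as $\epsilon$ decreases to $0$. Also, the gain of a direct sum of two systems is the larger of their gains.

### 2.2. Systems of bounded size

Rescaling the input rescales $\epsilon$, so a guarantee must refer to the size of the data.

**Definition 2.** For an integer $H\ge2$, the class $\mathcal S(n,m,H)$ consists of the systems above for which
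$$\begin{bmatrix}A&B\\C_p&D_p\\C_r&D_r\end{bmatrix}$$
is an integer matrix of norm at most $H$. The numbers of outputs are arbitrary.

**Remark 1.** Rational data reduce to this case. Multiplying the system matrix by a common denominator $N$ replaces each transfer function $G(s)$ by $NG(s/N)$. The old gain at $\epsilon$ is then the new gain at $N^2\epsilon$.

## 3. Choosing the Regularization

### 3.1. Regularizations that suffice

**Theorem 1.** *Let $\Sigma\in\mathcal S(n,m,H)$.*

*(i) If $\gamma_0<\infty$ and $0<\eta<1$, then*
$$0<\epsilon\le\eta^nH^{-56n(n+m)}\quad\Longrightarrow\quad(1-\eta)\gamma_0\le\gamma_\epsilon\le\gamma_0.$$
*This remains true when $C_p$ and $D_p$ are arbitrary real matrices.*

*(ii) If $0<\epsilon<H^{-104n^2(n+m)}$, then*
$$\gamma_0=\infty\quad\Longleftrightarrow\quad\gamma_\epsilon>H^{56n(n+m)}.$$

*Proof.* See the Appendix. ∎

We next show that neither exponent of $H$ in the conditions on $\epsilon$ can be improved by more than a constant factor. For the rest of this section, let $H\ge12$ and
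$$h=\lfloor H/6\rfloor\ge2,\qquad z=\frac1{s+1},\qquad\xi=|z|^2\in(0,1].$$
A *lag of gain $g$* is the one-state system $\dot x=-x+gv$, with transfer function $gz$.

In every construction in this section, the absolute row and column sums of the system matrix are at most $6h$, so its norm is at most $H$. Unused inputs and isolated states $\dot x=-x$ do not change the gains, and we add them as needed. We repeatedly use
$$\xi+c\,\xi^{-(N-1)}\ge c^{1/N}\qquad(\xi>0,\ c\ge0,\ N\ge1).\tag{2}$$
The first term gives this bound when $\xi\ge c^{1/N}$, and the second gives it otherwise.

### 3.2. Approximating a finite COOG

**Theorem 2.** *Let $n\ge3$, $m\ge1$ and $H\ge12$. There are two positive systems in $\mathcal S(n,m,H)$, both with finite COOG, such that for every $0<\eta\le1/2$ the inequality $\gamma_\epsilon\ge(1-\eta)\gamma_0$ requires, respectively,*
$$\text{(a)}\quad\epsilon\le(2\eta)^nh^{-2n(m-1)},\qquad\qquad\text{(b)}\quad\epsilon\le h^{-2\lfloor(n-1)/2\rfloor^2}.$$

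*Proof.* The accuracy requirement implies
$$1/\gamma_\epsilon-1/\gamma_0\le2\eta/\gamma_0.\tag{3}$$

(a) Call the scalar inputs $u,v_1,\dots,v_{m-1}$. Pass $u$ through $n$ lags of gain one, and put $y_p=v_0=z^{n-1}u$. The residuals are $z^nu$ and
$$r_j=v_j+hv_{j+1}\quad(0\le j\le m-2),\qquad r_{m-1}=v_{m-1}.$$
As $v_1,\dots,v_{m-1}$ vary, $r$ ranges over the hyperplane $\sum_j(-h)^jr_j=v_0$. The least value of $\|r\|^2$ is therefore $|v_0|^2/S$, where $S=\sum_{j=0}^{m-1}h^{2j}$. By (1) and (2), $\gamma_0=S$ and
$$\frac1{\gamma_\epsilon}\ge\frac1S+\inf_\xi\big(\xi+\epsilon\xi^{-(n-1)}\big)\ge\frac1S+\epsilon^{1/n}.$$
Now (3) gives $\epsilon\le(2\eta/S)^n$, and $S\ge h^{2(m-1)}$.

(b) Let $d=\lfloor(n-1)/2\rfloor$. With one input and $2d+1$ lags, form
$$y_p=(hz)^du,\qquad y_r=(z^du,\ zy_p).$$
Then $\gamma_0=h^{2d}$ and
$$\frac1{\gamma_\epsilon}=h^{-2d}+\inf_\xi\big(\xi+\epsilon h^{-2d}\xi^{-d}\big)\ge h^{-2d}+(\epsilon h^{-2d})^{1/(d+1)}.$$
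Since $2\eta\le1$, (3) gives $\epsilon\le h^{-2d^2}$. ∎

**Remark 2.** System (a) does not depend on $\eta$, so the power $\eta^n$ in Theorem 1(i) is exactly optimal. The effect is large at moderate dimensions. For $n=50$, $m=10$ and $h=2$, the COOG is $349525$, while the RCOOG at $\epsilon=10^{-8}$ is below $1.45$.

### 3.3. Detecting an infinite COOG

One might hope to avoid tiny regularizations by computing several RCOOGs and extrapolating, or by stopping when the values settle. The following theorem, our main result, rules this out.

**Theorem 3.** *Let $n\ge15$, $m\ge2$ and $H\ge12$, and put*
$$d=\Big\lfloor\frac{n-8}7\Big\rfloor,\qquad k=2\Big\lfloor\frac{m-2}2\Big\rfloor,\qquad\epsilon_0=h^{-2d^2(d+k)}.$$
*There are positive systems $\Sigma_{\rm fin},\Sigma_\infty\in\mathcal S(n,m,H)$, differing in one entry of $[C_p\ D_p]$ and with every eigenvalue of $A$ equal to $-1$, such that*
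$$\gamma_0(\Sigma_{\rm fin})<\infty,\qquad\gamma_0(\Sigma_\infty)=\infty,\qquad\gamma_\epsilon(\Sigma_{\rm fin})=\gamma_\epsilon(\Sigma_\infty)\ \text{ for all }\epsilon\ge\epsilon_0.$$

*Proof.* We build a *mask*, whose COOG is finite but very large, and use it to conceal a subsystem whose RCOOG diverges slowly.

**The mask.** For $j\in\{1,3\}$, let $F_j=z(1+(2z)^j)$. This block has a positive realization with $j+1$ states: a chain of $j$ lags of gain two, followed by a lag of gain one fed by the sum of the chain's input and output. Since $(s+1)^3+8=(s+3)(s^2+3)$,
$$F_1=z^2(s+3),\qquad F_3=z^4(s+3)(s^2+3).$$

The mask has scalar inputs $u,v_1,\dots,v_k$. Three separate cascades driven by $u$ produce the states
$$\alpha=(3z)^dz^2F_1u,\qquad v_0=(3hz)^dF_3u,\qquad\beta=F_3^du.$$
They use $(d+4)+(d+4)+4d=6d+8$ states in total. The outputs are
$$y_p=8\alpha,\qquad y_r=\big(hv_0+v_1,\ \dots,\ hv_{k-1}+v_k,\ \ \alpha+v_k,\ \ \beta\big).$$
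When $k=0$, only the last two residuals are present. The largest row or column sum is that of the input $u$, which is $3h+6\le6h$.

Put $b=h^{d+k}$. Since $v_0=h^d(s^2+3)\alpha$, we have
$$\alpha+h^kv_0=\big(1+b(3-\omega^2)\big)\alpha.\tag{4}$$

**The mask has finite COOG.** Because $k$ is even, $v_k-h^kv_0$ is a fixed linear combination of the first $k$ residuals. Hence (4) is a fixed linear combination of residuals. Moreover, $\beta=\psi(\omega)\alpha$, where $\psi$ is continuous on $\mathbb R$ and vanishes only at $\omega^2=3$. For some $c>0$ independent of the frequency and the inputs, therefore,
$$\|y_r\|^2\ge c\Big(\big(1+b(3-\omega^2)\big)^2+|\psi(\omega)|^2\Big)|\alpha|^2.$$
The factor in parentheses is continuous, never vanishes, and tends to infinity with $|\omega|$. It thus has a positive infimum, and the COOG is finite.

**The mask has large RCOOG.** Choose
$$\omega^2=3+1/b,\qquad u=1,\qquad v_j=(-h)^jv_0.$$
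By (4), $v_k=-\alpha$, so every residual except $\beta$ vanishes. Also $\sum_{j=1}^k|v_j|^2\le\frac43|\alpha|^2$.

At this frequency, $\frac15\le|z|^2\le\frac14$ and $12\le|s+3|^2\le13$. Consequently,
$$|\alpha|^2\ge\frac95\cdot\frac{12}{625}>\frac1{29},\qquad|\beta|\le\Big(\frac{\sqrt{13}}{16b}\Big)^d\le b^{-d}.$$
Equation (1) now gives
$$\frac1{\gamma_\epsilon(\text{mask})}\le\frac{|\beta|^2+\epsilon(1+\frac43|\alpha|^2)}{64|\alpha|^2}\le\frac{29b^{-2d}+31\epsilon}{64}\le\max\{b^{-2d},\epsilon\}.\tag{5}$$

**The concealed subsystem.** Pass one further input $u'$ through $d$ lags of gain one, and put $y_p'=z^{d-1}u'$ and $y_r'=z^du'$. The gains $\gamma'_\epsilon$ of this subsystem satisfy
$$\frac1{\gamma'_\epsilon}=\inf_{0<\xi\le1}\big(\xi+\epsilon\xi^{-(d-1)}\big)\ge\max\{\epsilon^{1/d},\epsilon\}.\tag{6}$$
The equality in (6) shows that $\gamma_0'=\infty$. For $\epsilon\ge\epsilon_0=b^{-2d^2}$, however, (5) and (6) give $\gamma'_\epsilon\le\gamma_\epsilon(\text{mask})$.

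Let $\Sigma_\infty$ be the direct sum of the two systems. It uses $7d+8\le n$ states and $k+2\le m$ inputs. Obtain $\Sigma_{\rm fin}$ by changing the coefficient in $y_p'$ from one to zero. Then $\Sigma_{\rm fin}$ has the gain of the mask for all $\epsilon\ge0$, and $\Sigma_\infty$ has it for all $\epsilon\ge\epsilon_0$. ∎

Consider any procedure that sees the system only through RCOOG values and decides whether the COOG is finite. It receives identical answers on these two systems until it uses some $\epsilon<\epsilon_0$. This holds however many values it requests and however it chooses them.

To summarize the bounds, define two thresholds for $\mathcal S(n,m,H)$:

- $\epsilon_{\rm acc}$ is the supremum of those $\epsilon$ for which $\gamma_\epsilon\ge(1-\eta)\gamma_0$ on every system with finite COOG.
- $\epsilon_{\rm det}$ is the supremum of those $\epsilon'$ for which the values $(\gamma_\epsilon)_{\epsilon\ge\epsilon'}$ determine whether the COOG is finite.

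**Corollary 1.** *For $H\ge12$ and $0<\eta\le1/2$, with absolute implied constants,*
$$\log(1/\epsilon_{\rm acc})=\Theta\big(n(n+m)\log H+n\log(1/\eta)\big)\qquad(n\ge3,\ m\ge1),$$
$$\log(1/\epsilon_{\rm det})=\Theta\big(n^2(n+m)\log H\big)\qquad(n\ge15,\ m\ge2).$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, note that $H\le9h\le h^5$. By Theorem 2, $\log(1/\epsilon_{\rm acc})$ is at least each of the nonnegative numbers
$$n\log\frac1{2\eta}+2n(m-1)\log h\qquad\text{and}\qquad\frac{n^2}8\log h.$$
Their average has the stated order. In Theorem 3, $n\le21d$ and $n+m\le24(d+k)$, so $\log(1/\epsilon_0)=\Omega(n^2(n+m)\log H)$. ∎

**Remark 3.** Apply Theorem 1(i) to $\Sigma_{\rm fin}$. It follows that the RCOOG of $\Sigma_\infty$ stays within a factor $1-\eta$ of a finite constant throughout
$$\epsilon_0\le\epsilon\le\eta^nH^{-56n(n+m)}.$$
For fixed $\eta$, this plateau covers all but an $O(1/n)$ fraction of $[\epsilon_0,1]$ on a logarithmic scale.

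## 4. Positive Networked Control Systems

The need for $\epsilon=2^{-\Omega(n^2)}$ also arises for the network dynamics of [1, 13]. With unit edge weights and unit self-loop gains, these are
$$\dot x_v=-x_v+\sum_{w\to v}(x_w-x_v),$$
with the attack $u$ added at one node. The residual consists of the states of the monitored nodes. Our performance output is the state of one target node, whereas the experiments in [1] use the sum of all states.

**Proposition 1.** *For every $d\ge2$, there is a strongly connected network with $3d+1$ nodes, in-degrees at most two, one attacked node, one target and two monitors, such that*
$$\gamma_0=4^{d-1},\qquad\frac1{\gamma_\epsilon}\ge4^{1-d}+\frac14\epsilon^{1/(d+2)}.$$
*In particular, $\gamma_\epsilon\ge\gamma_0/2$ requires $\epsilon\le4^{4-d^2}$.*

*Proof.* As in [12], we simulate a gain of two by doubling nodes. The attacked node $0$ feeds two branches.

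- The first is a path $0\to a_1\to\dots\to a_d$.
- The second has $d-1$ layers of two nodes, then the target $t$, and then a node $c$. Each node in this branch receives an edge from every node of the preceding layer, starting from $\{0\}$.

Add the edges $a_d\to0$ and $c\to0$, and monitor $a_d$ and $c$. Then
$$x_{a_d}=\frac{x_0}{(s+2)^d},\qquad x_t=\frac{2^{d-1}x_0}{(s+2)(s+3)^{d-1}},\qquad x_c=\frac{x_t}{s+2}.$$
Normalize $|x_t|=1$, and now write $\xi=|s+2|^{-2}$. We obtain
$$\|y_r\|^2=4^{1-d}\Big(\frac{\omega^2+9}{\omega^2+4}\Big)^{d-1}+\xi\ \ge\ 4^{1-d}+\xi.$$
Letting $\omega\to\infty$ shows that $\gamma_0=4^{d-1}$.

The input is $u=(s+3)x_0-x_{a_d}-x_c$. Each of the last two terms has modulus at most $|x_0|/4$, so $|u|\ge\frac12|s+2||x_0|$. Since $|x_0|^2\ge4^{1-d}\xi^{-d}$, this gives $|u|^2\ge4^{-d}\xi^{-(d+1)}$. By (1) and (2),
$$1/\gamma_\epsilon\ge4^{1-d}+(\epsilon4^{-d})^{1/(d+2)}\ge4^{1-d}+\tfrac14\epsilon^{1/(d+2)}.$$
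If the left side is at most $2\cdot4^{1-d}$, then $\epsilon\le4^{(2-d)(d+2)}$. ∎

For $d=33$, the network has 100 nodes and its COOG is $4^{32}>10^{19}$. Its RCOOG at $\epsilon=10^{-8}$ is at most $4\cdot10^{8/35}<7$. Recovering even half of the COOG requires $\epsilon<10^{-653}$, which is below every positive double-precision number.

## 5. Conclusion

For stable integer systems, in the ranges of Corollary 1, we have determined up to constant factors how many digits the regularization of [1] needs. At fixed accuracy, deciding whether the COOG is finite takes a factor of order $n$ more digits than approximating a COOG that is known to be finite. Restricting to positive systems improves neither order.

The lower bounds concern methods that rely on RCOOG values. They do not apply to methods that examine the system matrices directly, for example through the polynomials in the Appendix. We have not optimized the constants, and we leave the detection threshold for single-input systems open.

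## Appendix

We prove Theorem 1 by writing the RCOOG in terms of polynomials with bounded integer coefficients. Put
$$\Lambda=H^{8(n+m)}.$$
Each of $2^n$, $324n^2$ and $2m9^n$ is at most $\Lambda$. For a polynomial $f=\sum_lf_l\omega^l$, write $\langle f\rangle=\sum_l2^l|f_l|$. This number bounds $|f|$ on $[-2,2]$. It also bounds the sum of the absolute coefficients of $f^{(j)}/j!$ for every $j\ge0$.

### Two classical inequalities

**Property 1 (Bernstein).** *If $f$ is a polynomial of degree at most $N$, $\omega_*\in\mathbb R$ and $0<\ell\le\rho$, then*
$$\max_{x\in\mathbb C,\ |x-\omega_*|\le\rho}|f(x)|\le(3\rho/\ell)^N\max_{[\omega_*-\ell,\,\omega_*+\ell]}|f|.$$

This follows by rescaling Bernstein's lemma [14, Theorem 5.5.7]. For $[-1,1]$, that lemma states that $|f(x)|\le|x+\sqrt{x^2-1}|^N\max_{[-1,1]}|f|$, with the branch for which the modulus is at least one.

Cauchy's estimate for the leading coefficient shows that a nonzero integer polynomial reaches modulus at least one on every closed disc of radius one. If its degree is at most $2n$, it therefore reaches modulus at least $9^{-n}$ on $[-1,1]$.

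**Property 2 (Liouville).** *Let $f$ and $g\ne0$ be integer polynomials of degree at most $2n$, each with absolute coefficient sum less than $\Lambda$. If $g(\zeta)=0$ and $f(\zeta)\ne0$, then $|f(\zeta)|\ge\Lambda^{-4n}$.*

*Proof.* We may assume that $y_0=f(\zeta)$ has modulus less than one, so $f$ is nonconstant. The resultant $\operatorname{Res}_x(g(x),f(x)-y)$ is a nonzero integer polynomial in $y$ that vanishes at $y_0$. Hadamard's inequality for the Sylvester matrix bounds it by $\Lambda^{4n}$ on $|y|=1$.

Divide out the largest power of $y$, and call the result $R$. Then $|R(0)|\ge1$. The polynomial $R(y)(1-\bar y_0y)/(y-y_0)$ is also bounded by $\Lambda^{4n}$ on the unit circle. The maximum principle at $y=0$ gives $1/|y_0|\le\Lambda^{4n}$. ∎

### A polynomial form of the gain

For $\epsilon>0$, we have $\gamma_\epsilon=\sup_\omega\lambda_{\max}X_\epsilon(\omega)$, where
$$X_\epsilon=G_p(G_r^*G_r+\epsilon I)^{-1}G_p^*.$$

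**Lemma 1.** *One can write*
$$X_\epsilon(\omega)=\frac{\sum_{k=0}^mP_k(\omega)\epsilon^k}{\sum_{k=0}^mq_k(\omega)\epsilon^k},\tag{7}$$
*where the matrices $P_k$ and scalars $q_k$ are polynomials of degree at most $2n$ with the following properties.*

*(a) For real $\omega$, $q_k\ge0$, $P_k\succeq0$ and $\operatorname{rank}P_k\le m$.*

*(b) The coefficients of $q_k$ and $\operatorname{tr}P_k$ are integers of modulus at most $H^{6n+3m}$.*

*Except for the assertion about $\operatorname{tr}P_k$, this holds for arbitrary real $C_p,D_p$.*

*Proof.* Let $\chi(s)=\det(sI-A)$, and define
$$\sum_kq_k\epsilon^k=|\chi(i\omega)|^2\det(G_r^*G_r+\epsilon I),$$
$$\sum_kP_k\epsilon^k=|\chi(i\omega)|^2\,G_p\operatorname{adj}(G_r^*G_r+\epsilon I)\,G_p^*.$$
This gives (7), and diagonalizing $G_r^*G_r$ gives (a).

Stack the output matrices into $C$ and $D$. For a Hermitian matrix $V$, put $W=\operatorname{diag}(\tau V,I)$ and
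$$E(s)=\begin{bmatrix}0&A-sI&B\\A^T+sI&C^TWC&C^TWD\\B^T&D^TWC&D^TWD+\epsilon I\end{bmatrix}.$$
Taking the Schur complement of the leading $2n\times2n$ block gives
$$(-1)^n\det E(i\omega)=|\chi(i\omega)|^2\det(G_r^*G_r+\epsilon I+\tau G_p^*VG_p).$$
The coefficients of $\tau^0$ and $\tau^1$ are $\sum_kq_k\epsilon^k$ and $\sum_k\operatorname{tr}(VP_k)\epsilon^k$. Only $2n$ rows of $E$ contain $s$, and $V$ is arbitrary. Hence $q_k$ and $P_k$ are polynomials of degree at most $2n$.

For $V=I$, $\det E$ is an integer polynomial in $s,\epsilon,\tau$. It is even in $s$ because $E(s)^T=E(-s)$, so its coefficients remain integers after substituting $s=i\omega$. For complex $s,\epsilon,\tau$ of modulus one,
$$\|E\|\le(H+1)+H^2\le H^3.$$
Cauchy's estimate therefore bounds every coefficient by $H^{3(2n+m)}$. For $q_k$, the same argument applies with $\tau=0$ and does not involve $C_p$ or $D_p$. ∎

Since $(m+1)2^{2n+1}H^{6n+3m}<\Lambda$, part (b) gives
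$$\sum_k\langle q_k\rangle<\Lambda,\qquad\sum_k\langle\operatorname{tr}P_k\rangle<\Lambda.$$

Let $\kappa$ be the least index with $q_\kappa\not\equiv0$, and write $q=q_\kappa$ and $P=P_\kappa$. The matrix $X_\epsilon(\omega)$ is continuous in $\omega$, so the real zeros of $q$ can be omitted from the supremum defining $\gamma_\epsilon$. It also increases as $\epsilon$ decreases. Letting $\epsilon\to0$ in (7), we obtain
$$\gamma_0=\begin{cases}\infty,&\text{if }P_j\not\equiv0\text{ for some }j<\kappa,\\[2pt]\displaystyle\sup_{q(\omega)\ne0}\frac{\lambda_{\max}P(\omega)}{q(\omega)},&\text{otherwise.}\end{cases}\tag{8}$$
Keeping one term of the numerator in (7) also gives
$$\gamma_\epsilon\ge\frac{\lambda_{\max}P(\omega)}{q(\omega)+\epsilon\Lambda}\qquad(0<\epsilon\le1,\ |\omega|\le2).\tag{9}$$

We may replace all the polynomials by their *reversals* $\omega^{2n}f(1/\omega)$. This preserves (a), (b), (8) and (9), the last at $\omega=0$ by continuity. Any given point of $\mathbb R\cup\{\infty\}$ can thus be assumed to lie in $[-1,1]$.

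### Nearly optimal frequencies

By (9), we need a nearly optimal frequency at which $q$ is not too small. Bounding each factor of $q$ separately by root separation would lose a factor $n$ in the exponent. The next lemma avoids this loss by bounding a single critical value of $q$.

**Lemma 2.** *Let $p$ be a real polynomial of degree at most $2n$ that is nonnegative on $\mathbb R$. Suppose that $g=p/q$, with common factors cancelled, is bounded on $\mathbb R$ and attains its supremum at $\omega_*\in[-1,1]$. For every $0<\theta\le1$, there is an $\omega\in[-2,2]$ such that*
$$g(\omega)\ge(1-\theta)g(\omega_*),\qquad q(\omega)\ge\theta^{n-1}\Lambda^{-5n}.$$

*Proof.* If $g$ is constant, choose $\omega\in[-1,1]$ with $q(\omega)\ge9^{-n}$. Otherwise, scale $p$ so that $g(\omega_*)=1$. A nonconstant rational function that is bounded on $\mathbb R$ has a nonreal pole, so $q$ has nonreal roots. Let $\zeta$ be one nearest to $\omega_*$, and put
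$$\rho_0=|\zeta-\omega_*|,\qquad\rho=\min\{1,\rho_0\},\qquad\ell=\frac{\sqrt\theta\,\rho}{6n}.$$
Let $J=[\omega_*-\ell,\omega_*+\ell]$, and let $\Delta$ be the closed disc of radius $\rho$ about $\omega_*$.

**(Step 1) $g\ge1-\theta$ on $J$.** The function $g$ has at most $n$ poles $\zeta_j$ in the upper half-plane, counted with multiplicity. Applying the maximum principle to $g(x)\prod_j(x-\zeta_j)/(x-\bar\zeta_j)$ gives
$$|g(x)|\le\prod_j\frac{|x-\bar\zeta_j|}{|x-\zeta_j|}\qquad(\operatorname{Im}x\ge0).$$
Put $r=\rho/(2n+1)$. If $|x-\omega_*|\le r$, then
$$|x-\zeta_j|\ge2nr,\qquad|x-\bar\zeta_j|=|\bar x-\zeta_j|\le|x-\zeta_j|+2r.$$
Hence $|g(x)|\le(1+1/n)^n<3$ on the upper half of this disc, and by symmetry on all of it.

The function $1-g$ vanishes to order at least two at $\omega_*$. The Schwarz lemma therefore gives $|1-g(x)|\le4|x-\omega_*|^2/r^2$. The claim follows from $\ell\le\sqrt\theta\,r/2$.

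**(Step 2) $\max_\Delta|q|\ge\Lambda^{-4n}$.** If $\rho=1$, the maximum is at least one. Otherwise, $\Delta$ contains the distinct roots $\zeta$ and $\bar\zeta$.

Suppose the claim fails, and let $U$ be the component of $\{|q|<\Lambda^{-4n}\}$ that contains $\Delta$. By the maximum principle, $U$ is simply connected. The polynomial $q$ maps $U$ properly onto a disc, with some degree $\nu$. By the Riemann–Hurwitz formula, $q'$ has $\nu-1$ zeros in $U$, counted with multiplicity.

The roots of $q$ in $U$ have total multiplicity $\nu$, and at least two are distinct. They thus account for at most $\nu-2$ zeros of $q'$. Some zero $x$ of $q'$ must therefore satisfy $0<|q(x)|<\Lambda^{-4n}$, contradicting Property 2.

**(Step 3) $q$ is large somewhere on $J$.** Write $q(x)=(x-\zeta)(x-\bar\zeta)\tilde q(x)$, where $\deg\tilde q\le2n-2$. The quadratic factor has modulus at most $4\rho_0^2$ on $\Delta$, and at least $(5\rho_0/6)^2$ on $J$. Property 1 applied to $\tilde q$ gives
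$$\max_Jq\ge\frac{25}{144}\Big(\frac{\ell}{3\rho}\Big)^{2n-2}\max_\Delta|q|\ge\frac16\Big(\frac{\theta}{324n^2}\Big)^{n-1}\Lambda^{-4n}\ge\theta^{n-1}\Lambda^{-5n}.$$
A maximizer of $q$ on $J\subset[-2,2]$ has both required properties. ∎

### Finite and infinite gains

**Lemma 3.** *Let $\Sigma\in\mathcal S(n,m,H)$. If $\gamma_0<\infty$, then $\gamma_0\le\Lambda^{7n}$. If $\gamma_0=\infty$, then $\gamma_\epsilon\ge\Lambda^{-6n}\epsilon^{-1/n}$ for $0<\epsilon\le1$.*

*Proof.* Put $p=\operatorname{tr}P$, so that $\lambda_{\max}P\le p\le m\lambda_{\max}P$.

If $\gamma_0<\infty$, then $p/q$ is bounded and attains its supremum on $\mathbb R\cup\{\infty\}$. After reversal if necessary, Lemma 2 with $\theta=1/2$ gives an $\omega\in[-2,2]$ for which
$$\gamma_0\le\sup\frac pq\le\frac{2p(\omega)}{q(\omega)}\le2^n\Lambda^{5n+1}\le\Lambda^{7n}.$$

Now let $\gamma_0=\infty$. In the first case of (8), choose $\omega\in[-1,1]$ with $\operatorname{tr}P_j(\omega)\ge9^{-n}$. The denominator in (7) is at most $\epsilon^\kappa\Lambda$, so
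$$\gamma_\epsilon\ge\frac{\epsilon^{j-\kappa}}{m9^n\Lambda}\ge\Lambda^{-2}\epsilon^{-1},$$
which suffices.

In the second case, $p/q$ has a pole on $\mathbb R\cup\{\infty\}$. After reversal if necessary, it lies at some $\omega_*\in[-1,1]$. Both polynomials are nonnegative, so $p$ vanishes there to an even order $2a\ge0$, and $q$ to order at least $2a+2$. In particular, $a+1\le n$.

Put $\ell=\epsilon^{1/(2a+2)}$ and $J=[\omega_*-\ell,\omega_*+\ell]$. The absolute Taylor coefficients of $q$ at $\omega_*$ sum to at most $\langle q\rangle$. Hence $q\le\Lambda\ell^{2a+2}=\Lambda\epsilon$ on $J$.

Since $q(\omega_*)=0$, Property 2 gives $|p^{(2a)}(\omega_*)|/(2a)!\ge\Lambda^{-4n}$. Cauchy's estimate and Property 1 with $\rho=\ell$ then yield
$$\max_Jp\ge9^{-n}\Lambda^{-4n}\ell^{2a}.$$
Applying (9) at a maximizer of $p$ on $J$, we conclude that
$$\gamma_\epsilon\ge\frac{9^{-n}\Lambda^{-4n}\ell^{2a}}{2m\Lambda\ell^{2a+2}}\ge\Lambda^{-4n-2}\epsilon^{-1/(a+1)}\ge\Lambda^{-6n}\epsilon^{-1/n}.\qquad∎$$

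### Proof of Theorem 1

(i) Let $\theta=\eta/2$. The assumption on $\epsilon$ gives
$$\epsilon\le\eta^n\Lambda^{-7n}\le\theta^n\Lambda^{-5n-1}.$$
Fix a complex unit vector $w$, and put $p=w^*Pw$ and $\Gamma_w=\sup p/q$. By (8), $\Gamma_w$ is finite and $\sup_w\Gamma_w=\gamma_0$.

After reversal if necessary, Lemma 2 gives an $\omega\in[-2,2]$ with $p(\omega)/q(\omega)\ge(1-\theta)\Gamma_w$ and $\epsilon\Lambda\le\theta q(\omega)$. By (9),
$$\gamma_\epsilon\ge\frac{p(\omega)}{q(\omega)+\epsilon\Lambda}\ge\frac{1-\theta}{1+\theta}\Gamma_w\ge(1-\eta)\Gamma_w.$$
Taking the supremum over $w$ proves the claim. Integrality and coefficient bounds were used only for the $q_k$, so $C_p$ and $D_p$ may be arbitrary real matrices.

(ii) The assumption is $\epsilon<\Lambda^{-13n^2}$. By Lemma 3, $\gamma_\epsilon\le\gamma_0\le\Lambda^{7n}$ when the COOG is finite, and $\gamma_\epsilon>\Lambda^{7n}$ when it is infinite. Since $\Lambda^{7n}=H^{56n(n+m)}$, this is the assertion. ∎
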